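# Cost-aware Cascading Bandits without Independence

Claude

*Autonomous unpublished manuscript*

## Abstract

In cost-aware cascading bandits, a learner pays to examine items one at a time and collects a unit reward at the first success. The existing regret analysis requires item states that are independent of each other and stationary. We remove both requirements and determine exactly how much net reward an efficient learner can guarantee. If the best fixed list earns $v$ per step, the answer is
$$\Phi(v)=\sup_{0\le\alpha<\pi/2}\left\{1-4(1-v)\sin^2\alpha-e^{-2\alpha\tan\alpha}\right\},$$
which is positive exactly when $v>1/2$. For the offline setting, we derive this curve from a sharp constrained form of Hardy's inequality. For the online setting, we give a polynomial-time algorithm, CC-EXP, that earns $T\Phi(v)-O(\sqrt{KT}\log^2T)$ in $T$ steps on $K$ items. The states may be adversarial, the mean costs are unknown, and nothing is observed after the first success. When the states happen to be independent and stationary, the same algorithm earns $Tv-O(\sqrt{KT}\log^2T)$. We also give lower bounds. Improving $\Phi$ at any $v\in(0,1)$ is NP-hard, and the rate $\sqrt{KT}$ is necessary for independent states.

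## 1 Introduction

Zhou, Gan, Yang and Shen [1] introduced the cost-aware cascading bandits (CCB) model. Each of $K$ items (arms) is in state 0 or 1. In every step the learner chooses an ordered list and pulls its arms in turn, paying a random cost for each pull, until it sees state 1 or the list ends. Its net reward is the indicator of success minus the costs paid. For independent, stationary states, [1] shows that ranking by success probability per unit cost, with threshold one, is optimal (UCR-T1). It also gives a learning algorithm (CC-UCB) with logarithmic regret.

The applications behind the model are rarely independent or stationary.

1) *Spectrum access.* One wideband transmitter occupies many channels at once, and traffic changes during the day.

2) *Treatment allocation.* Drugs with a common mechanism tend to fail on the same patients.

Dependence matters more when pulls are costly. Take $K$ arms that share a single fair-coin state and cost $1/4$ each. UCR-T1 lists all of them and earns $1/4-(K-1)/8$, whereas a single arm earns $1/4$. Yet the click-log experiment in [1] suggests that useful cascades can be learned outside the assumptions of its analysis. We ask what can be guaranteed when nothing is assumed about the states.

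We make three contributions.

1) We find the exact guarantee $\Phi$. A conditional version of UCR-T1 earns at least $\Phi(v)$ whenever some list earns $v$, and it is NP-hard to do better. In particular, there is a threshold at $v=1/2$. Above it a constant profit can always be secured. At or below it, no constant profit can be guaranteed in polynomial time unless P = NP.

2) We attain $\Phi$ online against adversarial states, with additive loss $O(\sqrt{KT}\log^2T)$. This loss depends neither on the list length nor on a lower bound for the costs. The main idea is to place the arms by a random clock and to keep one expert for each arm and each *interval* of clock time. The resulting inequalities certify the entire list with only a logarithmic accumulation of error.

3) The same algorithm has regret $O(\sqrt{KT}\log^2T)$ against the exact optimum when the states are independent and stationary. Thus the best efficient guarantee under arbitrary dependence is compatible with the minimax rate under independence, up to logarithmic factors.

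## 2 Related Literature

CCB adds costs to cascading bandits [2], and its offline problem is a case of Pandora's box [3]. For independent boxes with known costs, Liu et al. [4] obtain $\tilde O(\sqrt{KT})$ regret. Recent work treats general monotone problems [5, 6]. These results rely on independence.

With correlated states, minimizing the cost of finding a success is the min-sum set cover problem. Feige, Lovász and Tetali [7] prove that the greedy rule is a 4-approximation and that no smaller factor is possible unless P = NP. Munagala et al. [8] treat unequal costs. Chawla et al. [9] extend the minimization problem to correlated Pandora's box, for which Bansal, Huang and Zhu [10] obtain the factor 4. For profit maximization, [9] rules out constant-factor approximation. In CCB the factor 4 yields net reward $4v-3$, which says nothing for $v\le3/4$. This is the limiting line $\alpha\to\pi/2$ in the definition of $\Phi$. Our offline rule is the known greedy rule, and our reduction follows the layered construction of [7]. The exact curve is the new part.

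The closest online work is that of Streeter and Golovin [11], who obtain the factor 4 against adversarial inputs with known costs. Like ranked bandits [12], their method runs a separate learner in each slot, and its regret bound grows polynomially with the number of slots. Gergatsouli and Tzamos [13] obtain constant-factor guarantees for online min-sum set cover and Pandora's box. Their bandit algorithms occasionally open every box and have regret of order $T^{2/3}$.

We use several established tools. Exponential weights with importance weighting come from [14], and experts that are active only part of the time from [15, 16]. Averaging over a growing prefix of a comparator resembles the kernel rounding of [17]. Abandoning a stochastic model when a test fails appears in [18]. Charging search costs to the successful arm is the amortization of [19].

## 3 System Model and Problem Formulation

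In step $t\le T$ the states form a vector $X_t\in\{0,1\}^K$. The cost $Y_{i,t}\in[0,1]$ of arm $i$ is drawn from a fixed unknown distribution with mean $c_i>0$, independently of the past, of $X_t$ and of the other costs. The vector $X_t$ may have any distribution and may depend arbitrarily on earlier steps. It does not depend on the learner's fresh randomness in step $t$.

The learner chooses an ordered list of distinct arms, possibly empty, and pulls them until the first success. It observes the states and costs of the pulled arms only. Its net reward $r_t$ is the indicator of success minus the costs paid. We call $1-r_t$ the *loss*.

We append to every list a dummy arm 0 with state 1 and cost $c_0=1$, which stands for giving up. The loss is then the total cost up to the first arm with state 1.

Let $D$ be the average of the laws of $X_1,\dots,X_T$. For a list $I$ and $0\le k\le|I|$, put
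$$C_k=\sum_{j\le k}c_{I(j)},\qquad \sigma_k=\mathbb P_{X\sim D}\big[X_{I(1)}=\dots=X_{I(k)}=0\big].$$
The loss of $I$ and the optimal net reward are
$$\ell(I)=\sum_{k=1}^{|I|}c_{I(k)}\sigma_{k-1}+\sigma_{|I|},\qquad v^*=1-\min_I\ell(I).$$
For a deterministic state sequence, $v^*$ is the value of the best list in hindsight. For i.i.d. vectors $X_t$, no policy earns more than $v^*$ per step in expectation.

The *independent case* is the model of [1]: all $X_{i,t}$ are independent, with means $\theta_i$. We set $\theta_0=1$. Logarithms are natural, and all constants in $O(\cdot)$ are universal.

## 4 Offline Policy

Suppose that $D$ and the mean costs are known. The *conditional UCR-T1* policy repeatedly appends an arm $i\in\{0,\dots,K\}$ that maximizes
$$\mathbb P[X_i=1\mid\text{all listed arms have state }0]\,/\,c_i.$$
It stops when it selects arm 0 or when success is certain. Under independence this is UCR-T1.

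To analyze it, call $h:[0,\infty)\to[0,1]$ a *profile* if it is concave and nondecreasing, satisfies $h(m)\le\min(m,1)$, and attains the value 1. Define
$$\Psi(h)=\frac12\int_0^\infty\frac{h(m)^2}{m^2}\,dm,\qquad Q(h)=\frac12\int_0^\infty h'(m)^2\,dm.$$
Every list $I$ has the piecewise linear profile
$$h_I(m)=\min\Big\{m,\ \min_{0\le k\le|I|}(\sigma_k+C_km)\Big\}.$$

**Theorem 1.** *For every list $I$, conditional UCR-T1 has loss at most $\Psi(h_I)$, and*
$$1-\Psi(h_I)\ge\Phi(1-\ell(I)).$$
*In particular, its net reward is at least $\Phi(v^*)$.*

The proof is in Appendix A. It rests on two lemmas, also proved there, that we use again later.

**Lemma 1.** *Let $h$ be a profile with finitely many linear pieces. Put $\mu(y)=\min\{m:h(m)=y\}$ and $p(y)=y/\mu(y)$. Let $f$ solve $f'=-\mu(f)$ with $f(0)=1$. Then $p$ is nonincreasing on $(0,1]$, $0<p\le1$, $0<f(u)\le e^{-u}$, and $\Psi(h)=\int_0^1p$. Moreover, for all $u\ge0$,*
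$$\int_0^uf+p(f(u))f(u)\ \le\ \Psi(h)\ \le\ \int_0^uf+f(u).\tag{1}$$

**Lemma 2.** *For every profile $h$ and every $\alpha\in[0,\pi/2)$,*
$$\Psi(h)\le4\sin^2\alpha\cdot Q(h)+e^{-2\alpha\tan\alpha}.\tag{2}$$
*For each $v\in(1/2,1)$ there is a profile with $Q(h)=1-v$ and $\Psi(h)=1-\Phi(v)$. It has the form $h(m)=\int\min(m,x)\,\nu(dx)$, where $\nu$ is a probability measure of mean 1 with compact support in $(0,\infty)$.*

**Remark.** Letting $\alpha\to\pi/2$ in (2) gives Hardy's inequality $\Psi\le4Q$. The factor 4 of min-sum set cover is therefore Hardy's constant.

As a supremum of lines with slopes in $[0,4]$, $\Phi$ is continuous and nondecreasing. Taking $\alpha=0$ shows $\Phi\ge0$. Applying (2) to $h(m)=\min(m,1)$ gives $\Phi(1/2)=0$. The expression defining $\Phi$ is $(4v-2)\alpha^2+O(\alpha^4)$ near $\alpha=0$, so $\Phi(v)>0$ for $v>1/2$. For example, $\Phi(0.75)\approx0.29$ and $\Phi(0.9)\approx0.67$.

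## 5 Online Policy

Conditional UCR-T1 solves a new selection problem at each position. Learning these problems separately would add up their errors. We instead measure position by a clock that runs in units of expected cost, and share information across intervals of that clock.

### 5.1 Algorithm and Upper Bound

For $T\ge2$, set
$$\Lambda=\lceil6\log T\rceil,\qquad\gamma=\Lambda\sqrt{K/T},\qquad\eta=\frac{\gamma}{K+1},\qquad\delta=\frac1{\sqrt{KT}}.$$
If $\gamma>1/100$, the algorithm always plays the empty list, and Theorem 2 below is trivial. We assume $\gamma\le1/100$ from now on.

Let $N_i$ be the number of pulls of arm $i\ge1$ before the current step. Let $\hat c_i$ and $\hat\theta_i$ be its observed mean cost and mean state. Define
$$L_i=\max\Big\{\delta,\ \frac{\hat c_i-\Lambda/(\gamma N_i)}{1+\gamma}\Big\},\qquad U_i=\min\Big\{1,\ \frac{\hat\theta_i+\Lambda/(\gamma N_i)}{1-\gamma}\Big\}.$$
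If $N_i=0$, take $L_i=\delta$ and $U_i=1$. Always take $L_0=U_0=1$. We omit the step index when it is clear.

There is one expert $(i,J)$ for each arm $i\in\{0,\dots,K\}$ and each interval $J=(u_1,u_2]\subseteq(0,\Lambda]$ whose endpoints are multiples of $1/T$. One further expert, $\star$, ranks the arms by $U_i/L_i$, in the manner of CC-UCB. Every expert $e$ starts with score $G_e=0$.

**Algorithm 1: Cost-aware Cascading Exponential Weights (CC-EXP).** In each step $t$:

1. Give the experts weights $w_e\propto\exp(\eta G_e)$ that sum to one, with $w_\star=0$ if $\star$ has been retired.

2. Start with an empty list and run a clock $u\in(0,\Lambda]$. Let $j(u)$ minimize $L_i/U_i$ among the arms $i\in\{0,\dots,K\}$ not listed strictly before $u$. Let $\rho(u)\le1$ be this minimum. Put
$$z_i(u)=\sum_{J\ni u}w_{(i,J)},\qquad z_\star(u)=\frac{w_\star\rho(u)}{\Lambda},\qquad Z=z_\star+\sum_{i=0}^Kz_i\in(0,1],$$
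$$q_i=(1-\gamma)\frac{z_i}{Z}+\frac{\gamma}{K+1},\qquad q_\star=(1-\gamma)\frac{z_\star}{Z}.$$

3. Bell $i$ rings at rate $q_i(u)/L_i$ and names arm $i$. Bell $\star$ rings at rate $q_\star(u)/L_{j(u)}$ and names arm $j(u)$. Append each named arm unless it is already listed. End the list when arm 0 is named or the clock reaches $\Lambda$.

4. Play the list. Let $\tau$ be the first time an arm with state 1, possibly arm 0, was named, and let $\chi$ be the bell that named it. If there is no such time, put $\tau=\infty$. Terms involving $\chi$, or evaluated at $\tau$, are then zero.

5. Add to the scores the increments
$$g_{(i,J)}=\mathbf 1[\tau\in J]\Big(\frac{(1-\gamma)\mathbf 1[\chi=i]}{q_i(\tau)}-1\Big),\qquad g_\star=\frac{\min(\tau,\Lambda)-\rho(\tau)}{\Lambda}.$$

6. Compute
$$B_t=\sum_{u\le\tau:\ \star\text{ rings at }u}Z(u)\Big(\frac{U_{j(u)}}{1-\gamma}-X_{j(u),t}\Big).$$
Retire $\star$ permanently if $B_1+\dots+B_t>20\gamma T$.

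Steps 4–6 use only the states of pulled arms. There are at most $(K+2)(\Lambda T)^2\le e^\Lambda$ experts. The ring rates are piecewise constant, and rings that name a listed arm can be skipped. Hence the algorithm runs in time polynomial in $K$ and $T$.

**Theorem 2.** *CC-EXP has the following two guarantees.*

*(a) For every state process,*
$$\mathbb E\sum_{t=1}^Tr_t\ \ge\ T\max_I\big(1-\Psi(h_I)\big)-O(\sqrt{KT}\log^2T)\ \ge\ T\,\Phi(v^*)-O(\sqrt{KT}\log^2T).$$

*(b) In the independent case,*
$$\mathbb E\sum_{t=1}^Tr_t\ \ge\ Tv^*-O(\sqrt{KT}\log^2T).$$

### 5.2 Analysis of the Upper Bound

It suffices to prove both bounds with error $O(\gamma\Lambda)$ per step. We often use the identity $K\Lambda^2/\gamma=\gamma T$. Put $\bar c_i=\max(c_i,\delta)$.

**Lemma 3.** *With probability $1-O(T^{-4})$, in all steps and for all arms,*
$$L_i\le\bar c_i,\qquad\text{and}\qquad c_i\le(1+3\gamma)L_i+\frac{3\Lambda}{\gamma N_i}\quad\text{if }i\ge1,\ N_i\ge1.$$
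*In the independent case, with probability $1-O(T^{-4})$ we also have $U_i\ge\theta_i$ throughout, and $\star$ is never retired.*

The proof is in Appendix B.

We use the compensation formula for the clock, conditionally on the past and on $X_t$. If $F(u)$ is bounded and determined by the clock strictly before $u$, then the expected sum of $F$ over the rings of a bell equals the expected integral of $F$ times its rate.

Let $G$ be the largest final score of an expert that has not been retired.

**Lemma 4.** $\mathbb E G=O(\gamma T)$.

**Proof.** Since $(1-\gamma)z_i/q_i\le Z$, in every step
$$\sum_ew_eg_e=\frac{w_\star\min(\tau,\Lambda)}{\Lambda}+\mathbf 1[\chi\ne\star]\frac{(1-\gamma)z_\chi(\tau)}{q_\chi(\tau)}-Z(\tau)\le\frac{w_\star\min(\tau,\Lambda)}{\Lambda}-Z(\tau)\mathbf 1[\chi=\star].$$
Bell $\star$ has rate $(1-\gamma)w_\star/(\Lambda ZU_{j(u)})$. By compensation, the right side has expectation $\mathbb EB_t$.

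Each ring of $\star$ names a new arm, so $B_t\le2(K+1)$. After retirement $B_t=0$. Therefore
$$\mathbb E\sum_t\sum_ew_eg_e\le20\gamma T+2(K+1).\tag{3}$$

For the second moment, $|g_\star|\le1$ and $(1-\gamma)z_i/q_i\le1$ give
$$\sum_ew_eg_e^2\le1+\mathbf 1[\chi\ne\star]\frac{1-\gamma}{q_\chi(\tau)}\le1+\sum_{i=0}^K\big(g_{(i,(0,\Lambda])}+1\big).$$
Summed over all steps, this is at most $(K+2)T+(K+1)G$.

We have $\eta g_e\le1$, and $e^x\le1+x+x^2$ for $x\le1$. Consider the potential $\log\sum_e\exp(\eta G_e)$, with the sum over unretired experts. In one step it grows by at most $\eta\sum_ew_eg_e+\eta^2\sum_ew_eg_e^2$, and retirement only decreases it. It starts at no more than $\Lambda$ and ends at no less than $\eta G$. Since $\eta(K+1)=\gamma$,
$$(1-\gamma)G\le\frac\Lambda\eta+\sum_t\sum_ew_eg_e+\eta(K+2)T.$$
Take expectations and apply (3). ∎

For $u\in[0,\Lambda]$ define
$$s(u)=\frac1T\sum_t\mathbb P[\tau_t>u],\qquad a_i(u)=\frac1T\sum_t\mathbb P[\tau_t>u,\ X_{i,t}=1].$$
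Then $s(0)=1$ and $a_0=s$. The total ring rate is at most $1/\delta$, so $s$ is Lipschitz. The next lemma says that on every interval, $s$ falls almost as fast as any one arm could make it fall.

**Lemma 5.** *There is $\kappa=O(\gamma)$ such that, for every arm $i\in\{0,\dots,K\}$ and every interval $J\subseteq[0,\Lambda]$,*
$$\int_J\Big(\frac{a_i(u)}{\bar c_i}+s'(u)\Big)du\le\kappa.\tag{4}$$

**Proof.** First let $J$ have endpoints on the grid. By compensation,
$$\mathbb Eg_{(i,J)}=(1-\gamma)\,\mathbb E\int_J\frac{\mathbf 1[\tau>u]X_{i,t}}{L_i}\,du-\mathbb P[\tau\in J].$$
By Lemma 3, replacing $L_i$ with $\bar c_i$ increases the right side by at most $O(T^{-4}\Lambda/\delta)=O(\gamma)$. Averaging over $t$ and applying Lemma 4 gives
$$(1-\gamma)\int_J\frac{a_i}{\bar c_i}\le-\int_Js'+O(\gamma).$$
Since $0\le-\int_Js'\le1$, this proves (4) for $J$.

For a general interval, shrink it to the grid. The integrand is at most $1/\delta$, so the discarded part contributes at most $2/(T\delta)\le\gamma$. ∎

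**Lemma 6.** *The expected loss per step is at most $\int_0^\Lambda s+O(\gamma)$.*

**Proof.** Charge $L_i$ whenever arm $i$ is named, up to and including time $\tau$. Since $q_\star+\sum_iq_i=1$, the expected charge in a step is $\mathbb E\min(\tau,\Lambda)$. The charges include $L_i$ for every pulled arm, and the unit loss for giving up unless $\tau=\infty$.

Each pull of $i$ has expected cost $c_i$. On the event of Lemma 3, the sum of these mean costs exceeds $(1+3\gamma)$ times their charges by at most
$$K\Big(1+\frac{3\Lambda(1+\log T)}{\gamma}\Big)=O(\gamma T).$$
The complement of that event contributes $O(KT\cdot T^{-4})$. So the expected loss per step is at most
$$(1+3\gamma)\int_0^\Lambda s+s(\Lambda)+O(\gamma).$$

Now apply (4) with $i=0$. On $[0,\Lambda]$ it gives $\int_0^\Lambda s\le1+\kappa$. On $[k,k+1]$ it gives $2s(k+1)\le s(k)+\kappa$, whence $s(\Lambda)\le2^{-\Lambda}+\kappa=O(\gamma)$. ∎

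**Proof of Theorem 2(a).** Fix a list $I$, and let $\bar h$ be its profile for the costs $\bar c_i$. Put $d=K\delta=\sqrt{K/T}$. Then $0\le\bar h-h_I\le\min(1,dm)$, so
$$\Psi(\bar h)-\Psi(h_I)\le\int_0^\infty\frac{\min(1,dm)\min(m,1)}{m^2}\,dm=d\Big(2+\log\frac1d\Big)=O(\gamma).\tag{5}$$

Call a set of arms a *candidate* if it is $\{0\}$ or a nonempty prefix of $I$ of $\bar c$-cost less than 1. Let $C_P$ be the $\bar c$-cost of a candidate $P$, and let $\sigma_P$ be the probability under $D$ that all its arms have state 0. Prefixes of cost at least 1 do not affect $\bar h$. With $\mu,p,f$ as in Lemma 1 for $\bar h$, we therefore have
$$\mu(y)=\max_P\frac{y-\sigma_P}{C_P}.$$

Let $P(u)$ attain this maximum at $y=f(u)$. Write $C(u)=C_{P(u)}$ and $\sigma(u)=\sigma_{P(u)}$. Since $\mu$ is convex and $f$ is strictly decreasing, $C(u)$ is nondecreasing. Thus $P(u)$ runs through growing prefixes, possibly followed by $\{0\}$.

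The function $\omega(u)=p(f(u))\in(0,1]$ is continuous and nondecreasing. Except at finitely many points,
$$f'+\frac{f-\sigma}{C}=0,\qquad\omega'=\frac\omega C-1.\tag{6}$$

Put $x_i(u)=\bar c_i\mathbf 1[i\in P(u)]/C(u)$, so that $\sum_ix_i=1$. Each $x_i$ is zero until $i$ enters $P(u)$ and is nonincreasing afterwards. Hence every set $\{u:\omega(u)>y,\ x_i(u)>y'\}$ with $y,y'>0$ is an interval. Apply (4) to these intervals and integrate over $y\in(0,1)$ and $y'\in(0,\max x_i)$. This gives
$$\int_0^\Lambda\omega x_i\Big(\frac{a_i}{\bar c_i}+s'\Big)\le\kappa\max x_i.\tag{7}$$

These errors have a small sum. If $\bar C_k$ denotes the $\bar c$-cost of the first $k$ arms of $I$, then
$$\sum_i\max x_i\le1+\sum_{k\ge1:\ \bar C_k<1}\frac{\bar C_k-\bar C_{k-1}}{\bar C_k}\le2+\log\frac1\delta=O(\Lambda).$$

A union bound gives $\sum_{i\in P}a_i\ge s-\sigma_P$ for every candidate $P$. Summing (7) over $i$ therefore yields
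$$\int_0^\Lambda\omega\Big(s'+\frac{s-\sigma}{C}\Big)\le O(\gamma\Lambda).$$
Subtract the first identity in (6), integrate by parts, and use the second identity. Since $s(0)=f(0)$, we obtain
$$\int_0^\Lambda(s-f)+\omega(\Lambda)\big(s(\Lambda)-f(\Lambda)\big)\le O(\gamma\Lambda).$$
By the left inequality in (1), $\int_0^\Lambda s\le\Psi(\bar h)+O(\gamma\Lambda)$. Together with (5) and Lemma 6, this proves the first inequality in (a). The second follows from Theorem 1. ∎

**Proof of Theorem 2(b).** Let
$$\xi_t=\min\{\bar c_i/\theta_i:\ 0\le i\le K,\ X_{i,t}=1\}.$$
Under a fixed list with arm 0 appended, whether arm $i$ is reached is independent of its state. Hence
$$\sum_i\bar c_i\,\mathbb P[i\text{ is reached}]\ge\sum_{i:\,\theta_i>0}\frac{\bar c_i}{\theta_i}\,\mathbb P[i\text{ is the first success}]\ge\mathbb E\xi_t.$$
For an optimal list this gives $\mathbb E\xi_t\le1-v^*+K\delta$.

Under CC-EXP, no arm with state 1 is listed strictly before $\tau_t$. So $\rho(\tau_t)\le\xi_t$ on the event of Lemma 3. On that event $G_\star\le G$ as well, and $G_\star\le G+2T$ holds always. Lemma 4 thus gives $\mathbb EG_\star=O(\gamma T)$. By the definition of $g_\star$,
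$$\int_0^\Lambda s=\frac1T\sum_t\mathbb E\rho(\tau_t)+\frac\Lambda T\,\mathbb EG_\star\le1-v^*+O(\gamma\Lambda).$$
Lemma 6 completes the proof. ∎

## 6 Lower Bound

We first show that $\Phi$ cannot be improved, even when the instance is known. We use Feige's hardness theorem [20], in the form given in [7].

**Fact.** *Fix $A\ge1$ and $\epsilon'>0$. Given a set system and an integer $n$, it is NP-hard to distinguish the following cases.*

- *YES: some $n$ sets cover the universe.*
- *NO: for every $x\le An$, any $x$ sets leave at least a fraction $(1-1/n)^x-\epsilon'$ of the universe uncovered.*

Instances with bounded $n$ can be solved by enumeration, so we may assume that $n$ exceeds any given constant.

**Theorem 3.** *Fix $v\in(0,1)$ and $\epsilon>0$. Given deterministic costs and an explicitly listed distribution $D$, it is NP-hard to distinguish $v^*\ge v$ from $v^*\le\Phi(v)+\epsilon$.*

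*Consequently, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no learner running in time $\mathrm{poly}(K,T)$ earns expected net reward at least $(\Phi(v)+\epsilon)T-\mathrm{poly}(K)T^{1-\beta}$, for a constant $\beta>0$, on all instances with i.i.d. state vectors and $v^*\ge v$.*

**Proof.** Choose $v'\in(\max(v,1/2),1)$ with $\Phi(v')\le\Phi(v)+\epsilon/4$, and take the measure $\nu$ of Lemma 2 for $v'$. Both $Q$ and $\Psi$ are integrals of continuous kernels against $\nu\otimes\nu$. Approximating $\nu$ by a finitely supported rational probability measure of mean 1 gives a profile
$$h(m)=\sum_jb_j\min(m,m_j),\qquad b_j>0,\qquad\sum_jb_j=\sum_jb_jm_j=1,$$
with $Q(h)<1-v$ and $\Psi(h)\ge1-\Phi(v)-\epsilon/2$. Order the indices so that $m_1\ge m_2\ge\cdots$.

Choose $H\ge1$ with $e^{-H}\le\epsilon/4$. Apply the Fact with $A=H/\min_jb_j$ and $\epsilon'=\epsilon/(8(H+1))$. Take one disjoint copy of the set system for each $j$. Every set in copy $j$ becomes an arm of cost $b_j/n$. To draw the states, choose copy $j$ with probability $b_jm_j$ and then a uniform element of its universe. Exactly the sets containing that element have state 1.

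*YES case.* Order a cover so that its first $k$ sets cover at least a fraction $k/n$ for every $k$. To do so, assign each element to one covering set and sort the sets by their assigned sizes. List these covers copy by copy. Success is certain, and the loss is at most
$$\sum_jb_j\Big(\frac{n+1}{2n}b_jm_j+\sum_{k>j}b_km_k\Big)\le\frac12\sum_{j,k}b_jb_k\min(m_j,m_k)+\frac1{2n}=Q(h)+\frac1{2n}.$$
For large $n$ this is at most $1-v$.

*NO case.* Consider a set of arms of total cost at most $u\le H$, of which $u_j$ is spent in copy $j$. For large $n$, the probability that all these arms fail is at least
$$\sum_jb_jm_je^{-u_j/b_j}-2\epsilon'.$$
We claim that the sum is at least $f(u)$, where $f$ is given by Lemma 1 for $h$.

Put $m=\mu(f(u))$ and $u_j^*=b_j\max\{0,\log(m_j/m)\}$. Then $\sum_ju_j^*=u$. Indeed, both sides vanish at $u=0$, and the derivative of the left side is
$$-\frac{h'(m)}{m}\frac{dm}{du}=-\frac{f'(u)}{m}=1.$$
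The point $u_j^*$ minimizes $b_jm_je^{-x/b_j}+mx$ over $x\ge0$, and the first term there equals $b_j\min(m,m_j)$. Hence
$$\sum_jb_jm_je^{-u_j/b_j}\ge h(m)+m\Big(u-\sum_ju_j\Big)\ge f(u),$$
which proves the claim.

A list of total cost $B\le H$ therefore has loss at least $\int_0^Bf+f(B)-2\epsilon'(H+1)$. A list of larger cost has loss at least $\int_0^Hf-2\epsilon'H$. By (1) and $f(H)\le e^{-H}$, both quantities are at least $\Psi(h)-\epsilon/2$. Thus $v^*\le\Phi(v)+\epsilon$.

For the last assertion, apply the reduction with $\epsilon/2$ and simulate the learner on i.i.d. draws from $D$. For a sufficiently large polynomial $T$, its mean reward per step is at least $\Phi(v)+3\epsilon/4$ in the YES case. It is at most $\Phi(v)+\epsilon/2$ in the NO case. Net rewards lie in $[-K,1]$, so polynomially many simulations distinguish the two cases. ∎

The additive term in Theorem 2 is limited by the classical bandit lower bound.

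**Theorem 4.** *For $T\ge K\ge2$ and every learner, there is an instance of the independent case on which $v^*=\max_I(1-\Psi(h_I))$ and*
$$\mathbb E\sum_tr_t\le Tv^*-\Omega(\sqrt{KT}).$$

**Proof.** Let every state equal 1. The list consisting of arm $i$ has profile $\min(1,c_im)$ and $\Psi=c_i$. Together with Theorem 1, this gives the identity.

A nonempty list pulls exactly one arm, and earns and reveals $1-Y_{i,t}$. The empty list earns and reveals nothing, so it does not help. The problem is a $K$-armed stochastic bandit, and the Bernoulli instances of [14] force regret $\Omega(\sqrt{KT})$. ∎

Hence Theorem 2(b) and the first inequality of Theorem 2(a) are optimal up to a factor $\log^2T$.

## 7 Conclusions

We determined the net reward that an efficient learner can guarantee in CCB with arbitrary states. The guarantee is the curve $\Phi$, and CC-EXP attains it from first-success feedback while keeping the minimax rate of the independent case up to logarithmic factors.

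Two questions remain. The optimality of $\Phi$ is computational, and we do not know whether unlimited computation can exceed it within $\mathrm{poly}(K)$ steps. Also, CC-EXP explores at a fixed rate and does not attain the gap-dependent $O(\log T)$ regret of CC-UCB. We leave open whether that bound can be added to Theorem 2.

## A Proof of Theorem 1

**Proof of Lemma 1.** The function $\mu$ is convex and Lipschitz, with $\mu(0)=0$ and $\mu(y)\ge y$. This gives the monotonicity of $p$ and the stated bounds on $p$ and $f$.

Substituting $y=h(m)$ and integrating by parts,
$$\int_0^1p=\int_0^\infty\frac{hh'}{m}\,dm=\Psi(h).$$
Substituting $y=f(\cdot)$ gives $\int_0^uf=\int_{f(u)}^1p$. The remainder $\int_0^{f(u)}p$ lies between $p(f(u))f(u)$ and $f(u)$, which proves (1). ∎

**Proof of Lemma 2.** For $\alpha=0$, (2) follows from $h\le\min(m,1)$. For $\alpha>0$, put
$$\lambda=4\sin^2\alpha,\qquad m_0=e^{-2\alpha\tan\alpha},\qquad\zeta=\tfrac12\cot\alpha.$$
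Then $\zeta\log m_0=-\alpha$ and $\zeta^2+1/4=1/\lambda$. Define
$$h_\alpha(m)=\begin{cases}m,&m\le m_0,\\[1mm] \dfrac{\sqrt{m_0m}\,\cos(\zeta\log m)}{\cos\alpha},&m_0\le m\le1/m_0,\\[2mm] 1,&m\ge1/m_0.\end{cases}$$
Values and first derivatives agree at both junctions. On the middle interval, $h_\alpha>0$ and $h_\alpha''=-h_\alpha/(\lambda m^2)$. So $h_\alpha$ is a continuously differentiable profile.

For any profile $h$, Picone's identity states that, almost everywhere,
$$h'^2-h_\alpha'\Big(\frac{h^2}{h_\alpha}\Big)'=\Big(h'-\frac{h\,h_\alpha'}{h_\alpha}\Big)^2\ge0.$$
Integrate by parts. The boundary terms vanish because $h^2/h_\alpha\le m$ near 0 and $h_\alpha'=0$ near infinity. We obtain
$$\lambda\int_0^\infty h'^2\ge\int_{m_0}^{1/m_0}\frac{h^2}{m^2}.$$
Since $h\le\min(m,1)$, the integrals of $h^2/m^2$ over $(0,m_0)$ and over $(1/m_0,\infty)$ are each at most $m_0$. This proves (2). Every step is an equality for $h=h_\alpha$.

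The value $Q(h_\alpha)$ is continuous in $\alpha$. It lies in $[m_0/2,\,1/(2m_0)]$, so it tends to $1/2$ as $\alpha\to0$. Also,
$$\lambda Q(h_\alpha)=\frac12\int_{m_0}^{1/m_0}\frac{h_\alpha^2}{m^2}\le\frac{m_0\log(1/m_0)}{\cos^2\alpha}\longrightarrow0\qquad\text{as }\alpha\to\pi/2.$$
Hence each $v\in(1/2,1)$ has an $\alpha$ with $Q(h_\alpha)=1-v$. Equality in (2) at this $\alpha$, together with (2) at all other angles, gives $\Psi(h_\alpha)=1-\Phi(v)$.

Finally, take $\nu(dx)=-h_\alpha''(x)\,dx$. It is supported on $[m_0,1/m_0]$, has mass $h_\alpha'(0)=1$, and has mean $h_\alpha(\infty)=1$. ∎

**Proof of Theorem 1.** Fix $I$, and take $\mu,p$ from Lemma 1 for $h_I$. Suppose that the arms selected so far all fail with probability $y>0$. Let $d_i$ be the probability that they all fail and $X_i=1$, and put $m=\max_{0\le i\le K}d_i/c_i$.

Arm 0 gives $y\le m$. A union bound gives $y\le\sigma_k+C_km$ for every $k$. Thus $y\le h_I(m)$, that is, $m\ge\mu(y)$.

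The next selected arm $i$ lowers the failure probability from $y$ to $y-d_i$. Its contribution to the loss is
$$c_iy=\frac{d_iy}{m}\le d_i\,p(y)\le\int_{y-d_i}^yp.$$
Summing over the selected arms, including arm 0 if it is selected, bounds the loss by $\Psi(h_I)$.

It remains to show that $Q(h_I)\le\ell(I)$, since (2) then gives the second assertion. Append arm 0 to $I$. Let $S(u)$ be the failure probability of its longest prefix of cost at most $u$, so that $\ell(I)=\int_0^\infty S$.

For all $u,m\ge0$ we have $S(u)+mu\ge h_I(m)$. By concavity,
$$S(u)\ge\sup_m\big(h_I(m)-mu\big)=\int_0^\infty\max\{h_I'(m)-u,\,0\}\,dm.$$
Integrating over $u\ge0$ gives $\ell(I)\ge Q(h_I)$. ∎

## B Proof of Lemma 3

Consider $n$ i.i.d. variables in $[0,1]$ with mean $x$ and sample mean $\hat x$. By Bernstein's inequality, with probability at least $1-2e^{-\Lambda}$,
$$|\hat x-x|\le\sqrt{\frac{2x\Lambda}{n}}+\frac{2\Lambda}{3n}\le\gamma x+\frac{\Lambda}{\gamma n}.$$
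The successive observed costs of an arm are i.i.d. In the independent case, so are its successive observed states. A union bound over arms and over $n\le T$ has failure probability at most $4KTe^{-\Lambda}=O(T^{-4})$.

Rearranging the inequality gives the assertions about $L_i$. In the independent case it also gives
$$\theta_i\le U_i,\qquad\frac{U_i}{1-\gamma}\le(1+5\gamma)\theta_i+\frac{4\Lambda}{\gamma N_i}.\tag{8}$$
In (8), the last term may be replaced by 2 when $N_i=0$, and by 0 for arm 0.

It remains to rule out retirement in the independent case. Number consecutively, over all steps, the rings of $\star$ that occur at times $u\le\tau_t$. For the $k$th such ring, let $Z_k$ be the value of $Z$, and let $X^{(k)}$ and $\theta^{(k)}$ be the state and the mean of the named arm.

The named arm has not been pulled earlier in that step. Its state is therefore Bernoulli with mean $\theta^{(k)}$, conditionally on everything observed so far, including $Z_k\in[0,1]$. Consequently, under this conditioning,
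$$\mathbb E\,e^{-\gamma Z_kX^{(k)}}\le\exp\big(-\theta^{(k)}(1-e^{-\gamma Z_k})\big)\le\exp\big(-\gamma(1-\gamma)Z_k\theta^{(k)}\big).$$
By the maximal inequality for nonnegative supermartingales, with probability at least $1-e^{-\Lambda}$ all partial sums satisfy
$$(1-\gamma)\sum_kZ_k\theta^{(k)}\le\sum_kZ_kX^{(k)}+\frac\Lambda\gamma.\tag{9}$$
Each step contains at most one success, so $\sum_kZ_kX^{(k)}\le T$.

Each of these rings that names an arm $i\ge1$ is a pull of that arm. So the last terms in (8) sum to at most
$$K\Big(2+\frac{4\Lambda(1+\log T)}{\gamma}\Big)\le2\gamma T.$$
Combining this with (8) and (9), for every $t$,
$$B_1+\dots+B_t\le\Big(\frac{1+5\gamma}{1-\gamma}-1\Big)T+\frac{2\Lambda}{\gamma}+2\gamma T\le11\gamma T.$$
This is below the threshold $20\gamma T$, so $\star$ is never retired. ∎
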